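# Averaged Momentum Methods with Biased Gradient Estimates: Exact Noise Gain, Risk Thresholds, and Large Deviation Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gürbüzbalaban, Syed and Aybat use the $H_\infty$-norm to bound the tail of the suboptimality at the averaged iterate of a generalized momentum method (GMM) under biased sub-Gaussian gradient errors. We determine how far such bounds can be improved. Consider any constant-parameter GMM that converges on $\frac\mu2\|x\|^2$. We find the exact long-run gain $H_{\rm av}$ from gradient errors to the averaged iterate, in the worst case over $L$-smooth, $\mu$-strongly convex objectives of all dimensions. It is an explicit algebraic function of a Zames–Falb margin of the method. The matching lower bound holds for every rule that computes an output from the run, so no post-processing has a smaller gain than uniform averaging. The gain gives the exact error floor under eventually bounded errors and the exact risk threshold of the output. It also gives the large-deviation exponent up to an additive logarithmic term. Averaged gradient descent attains the least possible gain $1/\sqrt{2\mu}$ if and only if its step size is at most $4/(L+\mu+\sqrt{L^2-\mu^2})$. Nesterov's method attains it too. As $L/\mu\to\infty$, the asymptotic slope of the tail exponent of the triple momentum method tends to exactly $11/16$ of the best possible slope.

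## 1. Introduction

A user of a first-order method with inexact gradients makes two choices: which iteration to run, and which point to return. Gradient descent (GD), heavy-ball (HB), Nesterov's accelerated gradient (NAG) and the triple momentum method (TMM) are common answers to the first. All belong to the three-parameter family of generalized momentum methods. The usual answer to the second is the average $\bar x_K=(x_0+\dots+x_K)/(K+1)$.

Gürbüzbalaban, Syed and Aybat [1] analyze this combination when the errors are sub-Gaussian with variance proxy $\sigma^2$ and may be biased. They bound the risk-sensitive cost of the cumulative suboptimality $S_K=\sum_{k\le K}(f(x_k)-f_*)$, and pass to $\bar x_K$ by Jensen's inequality. The result [1, Cor. 5.8] is

$$
\limsup_{K\to\infty}\frac1K\log\mathbb P\big(f(\bar x_K)-f_*\ge t\big)\le-\bar I(t),\qquad \bar I(t)\sim\frac{t}{2\sigma^2\overline H_\infty^2}\quad(t\to\infty). \tag{1.1}
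$$

Here $\overline H_\infty$ is an upper bound on the $H_\infty$-norm of the method. This suggests that a method with a large $H_\infty$-norm returns points with heavy tails.

There is reason to doubt this. A large $H_\infty$-norm comes from resonance, and averaging cancels oscillations. On a quadratic, the averaged iterate of every stable GMM has the same leading-order behavior. We therefore ask whether the method matters at all after averaging, and whether a better output rule could remove any dependence that remains.

**Contributions.** First, we identify the constant that should replace $\overline H_\infty$ in (1.1). We define a frequency-domain margin $m$ of the method and an explicit function $H_{\rm av}$ of $(m,\mu,L)$. For methods that converge on $\frac\mu2\|x\|^2$ and have $m>0$, we prove a pathwise finite-time bound with leading constant $H_{\rm av}$ (Theorem 4.1). The formula has a threshold. If $m\ge\mu$, then $H_{\rm av}=1/\sqrt{2\mu}$, as on quadratics. If $m<\mu$, it is strictly larger.

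Second, we show that no output rule has a smaller constant (Theorem 4.2). In a sufficiently large dimension, we construct two objectives and two error sequences that produce the same oscillating run. The two minimizers lie on opposite sides of a hyperplane containing the run. Thus, when $m<\mu$, the run lacks the information needed to do better.

Third, we derive the probabilistic consequences, in the worst case over objectives, dimensions and the error model of [1]. Averaging and the best output rule both have tail exponent $t/(2\sigma^2H_{\rm av}^2)-O(\log t)$ and risk threshold $1/H_{\rm av}^2$. A corresponding lower bound holds for unbiased Gaussian errors.

Fourth, we evaluate $H_{\rm av}$ for standard methods. Write $\kappa=L/\mu$. For GD with step $2/(L+\mu)$, the slope in (1.1) improves by exactly the factor $\kappa$, even though the $H_\infty$ bound used there is exact. In the other direction, for weakly damped HB with small steps, $H_{\rm av}^2$ is asymptotically twice the squared $H_\infty$-norm of the worst quadratic.

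## 2. Related Work

The $H_\infty$-norm of GMMs was computed on quadratics, and bounded on general objectives, in [2]. The link to risk sensitivity and tail bounds is from [1]. Neither quantity is defined through the averaged iterate, and [1] bounds the tail of that iterate only from above. Van Scoy and Lessard [8] study the trade-off between speed and mean-square sensitivity.

For unbiased errors, the asymptotic efficiency of averaging is classical [3]. Suvorikova et al. [4] give sharp finite-budget results for averaged momentum methods on quadratics. For objectives with a Lipschitz Hessian, they bound the nonlinear remainder from above. The bias of constant-step averaged SGD on non-quadratic objectives is expanded in the step size in [5]. Large deviations of SGD with decreasing steps are treated in [6], and optimal failure exponents of subgradient methods in [7]. We know of no earlier exact worst-case gain for averaged momentum methods, or of a method-dependent lower bound on it that covers all output rules.

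Our tools come from absolute stability theory. The multipliers are those of O'Shea, Zames and Falb [9], brought to optimization in [11]. The homotopy in Lemma B.3 is the standard one from [10].

The closest technical precedent is the work of Kharitenko and Scherer [12]. They prove that the multiplier stability test is exact when the dimension is unrestricted, and they bound the $\ell_2$-gain from below by a stability margin. Lemma C.1 adapts their duality argument at roots of unity. Rotating trajectories also underlie the heavy-ball counterexamples of [13] and the exact noiseless rate of NAG in [14]. The change of variables in Appendix A is from interpolation theory [15], and the testing step is Le Cam's two-point argument.

The new ingredients are a sharp inequality for the suboptimality at the center of an oscillation (Lemma B.2), and a mirror pair of objectives that attains it.

**Notation.** Fix $0<\mu<L$, and put $\ell=L-\mu$ and $\kappa=L/\mu$. The class $\mathcal C_\mu^L(\mathbb R^d)$ consists of the $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$. The minimizer and minimum are $x_*$ and $f_*$. The unit circle is $\mathbb T$, and $u_+=\max\{u,0\}$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with its real inner product.

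## 3. Preliminaries

For $\alpha>0$ and $\beta,\nu\ge0$, the GMM with errors $w_1,w_2,\dots$ is

$$
x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\big(\nabla f(y_k)+w_{k+1}\big),\qquad y_k=x_k+\nu(x_k-x_{k-1}), \tag{3.1}
$$

with $x_{-1}=x_0$. Given $f$, every sequence of points satisfies (3.1) for exactly one error sequence, which we call its errors. On $\frac\lambda2\|x\|^2$, the characteristic polynomial of (3.1) is

$$
\chi_\lambda(z)=(z-1)(z-\beta)+\alpha\lambda\big((1+\nu)z-\nu\big).
$$

The first assumption is the error model of [1]. The second is in force throughout.

**Assumption 3.1.** With $\mathcal F_k=\sigma(x_0,\dots,x_k)$, we have $\mathbb P(\|w_{k+1}\|\ge s\mid\mathcal F_k)\le2e^{-s^2/(2\sigma^2)}$ for all $k\ge0$ and $s\ge0$.

**Assumption 3.2.** Both roots of $\chi_\mu$ lie in the open unit disc.

### 3.1. Output rules, tail exponents and risk

An *instance* consists of a dimension $d$, an objective $f\in\mathcal C_\mu^L(\mathbb R^d)$, a point $x_0$, and errors satisfying Assumption 3.1. An *output rule* $\hat x$ specifies, for each $d$ and $K$, a measurable function $\hat x_K$ of $x_0,\dots,x_K$ and an independent random seed. The observed gradients are functions of the iterates, so the rule may use them too.

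The worst-case tail exponent of a rule is

$$
I_{\hat x}(t)=\inf_{\text{instances}}\ \liminf_{K\to\infty}\,-\frac1K\log\mathbb P\big(f(\hat x_K)-f_*\ge t\big).
$$

We write $I_{\rm av}$ for the exponent of $\bar x_K$, and $I_*=\sup_{\hat x}I_{\hat x}$. On a given instance, the risk-sensitive index of the output is

$$
R_{\hat x}(\theta)=\limsup_{K\to\infty}\frac{2\sigma^2}{\theta(K+1)}\log\mathbb E\exp\Big(\frac{\theta(K+1)}{2\sigma^2}\big(f(\hat x_K)-f_*\big)\Big),\qquad\theta>0 .
$$

By Jensen's inequality, the index $R_{\rm av}$ of $\bar x_K$ is at most the index $R(\theta)$ of [1].

### 3.2. The margin and the averaged gain

For $z\in\mathbb T$, put

$$
c(z)=1+\nu-\frac\nu z,\qquad D(z)=-\frac{(z-1)(z-\beta)}{\alpha z\,c(z)},\qquad \Pi=(D-\mu)\overline{(D-L)}=\frac{\chi_\mu\overline{\chi_L}}{\alpha^2|c|^2}.
$$

If $x_k=z^k$ in (3.1), then $y_k=c(z)z^k$ and the observed gradient is $D(z)y_k$. Note that $|c|\ge1$ on $\mathbb T$ and $\Pi(1)=\mu L$.

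Let $\mathcal M$ be the set of multipliers

$$
M(z)=1+\sum_{j\in\mathbb Z}b_j(1-z^j),
$$

where the $b_j$ are nonnegative and finitely many are nonzero. Each satisfies $M(1)=1$ and $\operatorname{Re}M\ge1$ on $\mathbb T$.

**Definition 3.3.** The *margin* of the method is

$$
m=\frac2\ell\,\sup_{M\in\mathcal M}\ \min_{z\in\mathbb T}\ \operatorname{Re}\frac{\Pi(z)}{M(z)} .
$$

For $0<r\le\mu$, let

$$
\tau(r)=\frac{\sqrt{r^2+4L(\mu-r)}-r}{2L},\qquad \Gamma(r)=\frac{1-\tau(r)}{2r}.
$$

The *averaged gain* is given by

$$
H_{\rm av}^2=\begin{cases}1/(2\mu),&m\ge\mu,\\ \Gamma(m),&0<m<\mu,\\ +\infty,&m\le0.\end{cases}
$$

The number $\tau=\tau(r)$ lies in $[0,\kappa^{-1/2})$ and satisfies

$$
r=\frac{\mu-L\tau^2}{1+\tau},\qquad\Gamma(r)=\frac{1-\tau^2}{2(\mu-L\tau^2)}. \tag{3.2}
$$

Hence $\Gamma$ decreases continuously from $\Gamma(0^+)=\infty$ to $\Gamma(\mu)=1/(2\mu)$.

## 4. Exact Analysis of the Averaged Iterate

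We begin with deterministic statements. The upper bound holds for arbitrary errors.

**Theorem 4.1.** *Suppose $m>0$. There is a constant $C=C(\alpha,\beta,\nu,\mu,L)$ such that for every $d$, every $f\in\mathcal C_\mu^L(\mathbb R^d)$, every run of (3.1) and every $K\ge1$,*

$$
\sqrt{f(\bar x_K)-f_*}\le\Big(H_{\rm av}+\frac C{\sqrt K}\Big)\Big(\frac1K\sum_{k=1}^K\|w_k\|^2\Big)^{1/2}+\frac{C\|x_0-x_*\|}{\sqrt K}. \tag{4.1}
$$

*Proof.* See Appendix B. ∎

**Theorem 4.2.** *Let $0<H<H_{\rm av}$. There is $d_0$ such that, for all $d\ge d_0$ and $t>0$, there exist $f_+,f_-\in\mathcal C_\mu^L(\mathbb R^d)$ and deterministic error sequences $w^+,w^-$ with the following properties.*

1. *Started at $x_0=0$, the method generates the same iterates on $(f_+,w^+)$ and on $(f_-,w^-)$.*
2. *$\|w_k^+\|=\|w_k^-\|$ for all $k$, and this norm is at most $\sqrt t/H$ for $k\ge3$.*
3. *Every $x\in\mathbb R^d$ satisfies $\max_\pm\big(f_\pm(x)-\min f_\pm\big)\ge t$.*

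*Proof.* See Appendix C. ∎

**Corollary 4.3.** *Let $\delta>0$. If $\limsup_k\|w_k\|\le\delta$, then*

$$
\limsup_{K\to\infty}\big(f(\bar x_K)-f_*\big)\le H_{\rm av}^2\delta^2 .
$$

*No output rule guarantees a smaller constant for all dimensions, objectives and such errors. Moreover, $H_{\rm av}\le\overline H_\infty$ for every bound $\overline H_\infty$ on the $H_\infty$-norm that is valid on the whole class in all dimensions.*

*Proof.* The first claim follows from (4.1). For the second, apply Theorem 4.2 with $t=H^2\delta^2$. The rule returns the same points on both objectives, so on one of them its suboptimality is at least $t$ infinitely often.

For the third, let $H'>\overline H_\infty$. The definition of the $H_\infty$-norm [1, Def. 3.3], applied to truncated errors, gives $S_K\le H'^2\sum_{k\le K}\|w_k\|^2+O(1)$. By Jensen's inequality, averaging then guarantees the constant $H'^2$. The second claim gives $H_{\rm av}\le H'$. ∎

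**Remark 4.4.** Summing (3.1) shows that the mean gradient along a run is minus the mean error, up to boundary terms. On a quadratic, the mean gradient is the gradient at the mean query point. This is why the averaged gain on quadratics is at most $1/\sqrt{2\mu}$ for every stable method. On a general objective, the gradients along an oscillation do not determine the gradient at its center. The margin measures how cheaply errors can create this uncertainty.

**Remark 4.5.** The value $1/\sqrt{2\mu}$ is a lower bound for every algorithm that sees only inexact gradients. The standard example is $f_\pm=\frac\mu2\|x\mp x_*\|^2$ with errors $\pm\mu x_*$, for which both oracles return $\mu x$. So when $m\ge\mu$, the averaged GMM has the least gain among all such algorithms.

## 5. Main Results on Tails and Risk

Let $\phi(u)=u-1-\log u$ for $u\ge1$, and $\phi(u)=0$ for $u<1$.

**Theorem 5.1.** *(a) Suppose $m>0$ and Assumption 3.1 holds. For all $K\ge1$ and $t>0$,*

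$$
\mathbb P\big(f(\bar x_K)-f_*\ge t\big)\le e^{-K\phi(u_K)},\qquad u_K=\frac{\big(\sqrt t-C\|x_0-x_*\|/\sqrt K\big)_+^2}{2\sigma^2\big(H_{\rm av}+C/\sqrt K\big)^2}-\log2 .
$$

*(b) For every value of $m$ and every $t>0$,*

$$
\phi(u)\le I_{\rm av}(t)\le I_*(t)\le u_+,\qquad u=\frac{t}{2\sigma^2H_{\rm av}^2}-\log2 . \tag{5.1}
$$

*In particular,*

$$
\lim_{t\to\infty}\frac{I_{\rm av}(t)}t=\lim_{t\to\infty}\frac{I_*(t)}t=\frac1{2\sigma^2H_{\rm av}^2}.
$$

*Proof.* Given $\mathcal F_k$, the variable $\|w_{k+1}\|^2/(2\sigma^2)$ is stochastically dominated by $\log2$ plus a standard exponential variable. Iterated conditioning gives

$$
\mathbb E\exp\Big(\frac\vartheta{2\sigma^2}\sum_{k=1}^K\|w_k\|^2\Big)\le\Big(\frac{2^\vartheta}{1-\vartheta}\Big)^K,\qquad0\le\vartheta<1. \tag{5.2}
$$

By (4.1), the event in (a) implies $\sum_{k\le K}\|w_k\|^2\ge2\sigma^2K(u_K+\log2)$. Chernoff's bound now gives (a), because $\sup_{0\le\vartheta<1}\{\vartheta u+\log(1-\vartheta)\}=\phi(u)$. Letting $K\to\infty$ gives the first inequality in (5.1). That inequality is trivial when $m\le0$.

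For the last inequality, take $H<H_{\rm av}$ and the pair from Theorem 4.2. On $f_\pm$, let the errors be independent, with $w_k=w_k^\pm$ with probability

$$
\pi_k=\min\big\{1,\,2e^{-\|w_k^\pm\|^2/(2\sigma^2)}\big\}
$$

and $w_k=0$ otherwise. Assumption 3.1 holds. Under either sign, the first $K$ steps follow the common run with probability at least $\pi_1\cdots\pi_K$. Given that run, $\hat x_K$ has the same law under both signs. Property 3 therefore gives

$$
\max_\pm\mathbb P_\pm\big(f_\pm(\hat x_K)-\min f_\pm\ge t\big)\ge\frac{\pi_1\pi_2}2\exp\Big(-K\Big(\frac t{2\sigma^2H^2}-\log2\Big)_+\Big). \tag{5.3}
$$

One sign attains the maximum for infinitely many $K$. Letting $H\uparrow H_{\rm av}$ finishes the proof. ∎

The same constant locates the point at which the worst-case risk of the output becomes infinite.

**Corollary 5.2.** *If $\theta H_{\rm av}^2<1$, then on every instance*

$$
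R_{\rm av}(\theta)\le\frac{2\sigma^2}\theta\log\frac{2^{\theta H_{\rm av}^2}}{1-\theta H_{\rm av}^2}.
$$

*If $\theta H_{\rm av}^2>1$, then $\sup_{\text{instances}}R_{\hat x}(\theta)=\infty$ for every output rule.*

*Proof.* In the first case, take $H>H_{\rm av}$ with $\theta H^2<1$. For large $K$, (4.1) gives

$$
(K+1)\big(f(\bar x_K)-f_*\big)\le H^2\sum_{k\le K}\|w_k\|^2+C_H\|x_0-x_*\|^2 .
$$

Apply (5.2) and let $H\downarrow H_{\rm av}$.

In the second case, take $H<H_{\rm av}$ with $\theta H^2>1$. By (5.3), some instance has $R_{\hat x}(\theta)\ge t\big(1-1/(\theta H^2)\big)$, and $t$ is arbitrary. ∎

The obstruction does not require biased errors. Define $I^d_{\rm av}$ and $I^d_*$ as before, but with the dimension fixed at $d$ and with i.i.d. errors of law $\mathcal N(0,\frac{\sigma^2}d\mathsf I_d)$, as in [1, Sec. 4].

**Proposition 5.3.** *Let $0<H<H_{\rm av}$, and let $d\ge d_0$ with $d_0$ as in Theorem 4.2. Then*

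$$
\frac d{2\sigma^2H_{\rm av}^2}\le\liminf_{t\to\infty}\frac{I^d_{\rm av}(t)}t\le\limsup_{t\to\infty}\frac{I^d_*(t)}t\le\frac d{2\sigma^2H^2}.
$$

*Proof.* When $m>0$, (4.1) and the chi-square Chernoff bound give $I^d_{\rm av}(t)\ge\frac d2\phi\big(t/(\sigma^2H_{\rm av}^2)\big)$. This proves the first inequality, which is trivial when $m\le0$.

For the last inequality, let $x^\circ$ be the common run in Theorem 4.2. On $f_\pm$, the path $x=(x_1,\dots,x_K)$ has density $\prod_k\alpha^{-d}\varphi(w_k^\pm(x))$. Here $\varphi$ is the Gaussian density and $w_k^\pm(x)$ are the errors of the path. By property 3, the two failure probabilities sum to at least the integral of the smaller density.

On the set $\max_k\|x_k-x_k^\circ\|\le1$, we have $\|w_k^\pm(x)\|\le\|w_k^\pm\|+C_1$, where $C_1=2(1+\beta)/\alpha+L(1+2\nu)$. Integrating over this set gives

$$
I_*^d(t)\le\frac d{2\sigma^2}\Big(\frac{\sqrt t}H+C_1\Big)^2+C_2,
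$$

with $C_2$ independent of $t$. ∎

## 6. The Gain of Standard Methods

Throughout this section, $z=e^{i\omega}$ and $v=1-\cos\omega\in[0,2]$. We use the identity

$$
|1+b(1-\bar z)|^2=1+2b(1+b)v,
$$

which with $b=\nu$ also gives $|c(z)|^2$.

**Corollary 6.1 (GD).** *Let $\beta=\nu=0$ and $0<\alpha<2/L$. Then*

$$
m=\frac2\ell\min\Big\{\mu L,\ \Big(\frac2\alpha-\mu\Big)\Big(\frac2\alpha-L\Big)\Big\}.
$$

*Consequently, $H_{\rm av}=1/\sqrt{2\mu}$ if and only if*

$$
\alpha\le\frac4{L+\mu+\sqrt{L^2-\mu^2}}. \tag{6.1}
$$

*For GD, Theorem 4.2 holds with $d_0=2$.*

*Proof.* Here $D=(1-z)/\alpha$, so $\operatorname{Re}\Pi=\mu L+\frac v\alpha(\frac2\alpha-L-\mu)$ is affine in $v$. The multiplier $M=1$ therefore achieves $\min\{\Pi(1),\Pi(-1)\}$. No multiplier does better, since $M(1)=1$ and $M(-1)\ge1$. Solving $m\ge\mu$ for $\alpha$ gives (6.1). The dimension claim is Remark C.2. ∎

The threshold (6.1) lies strictly between $2/(L+\mu)$ and $2/L$. By comparison, the $H_\infty$-norm of GD on quadratics is minimal only for $\alpha\le2/(L+\sqrt{L\mu})$ [1, 2].

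**Corollary 6.2 (NAG).** *If $0<\alpha\le1/L$ and $\beta=\nu=\frac{1-\sqrt{\alpha\mu}}{1+\sqrt{\alpha\mu}}$, then $H_{\rm av}=1/\sqrt{2\mu}$.*

*Proof.* By Corollary 4.3, enlarging the function class cannot decrease $H_{\rm av}$. So we may take $L=1/\alpha$. Put $\epsilon=\kappa^{-1/2}$ and $\rho=1-\epsilon$. Then $\chi_\mu=(z-\rho)^2$ and $\chi_L=z^2$. With $M=1+\frac\rho\epsilon(1-z^{-1})$,

$$
\operatorname{Re}\frac\Pi M=\mu L\,\frac{1+\rho v/\epsilon}{1+4\rho v/(1+\epsilon)^2}\ge\mu L .
$$

Hence $m\ge2\mu L/\ell>\mu$. ∎

The next two methods can fall below the threshold $m=\mu$.

**Proposition 6.3.** *(a) Consider TMM [16], with $\rho=1-\kappa^{-1/2}$ and*

$$
\alpha=\frac{1+\rho}L,\qquad\beta=\frac{\rho^2}{2-\rho},\qquad\nu=\frac{\rho^2}{(1+\rho)(2-\rho)} .
$$

*Then $2\mu H_{\rm av}^2\to16/11$ as $\kappa\to\infty$.*

*(b) Consider HB ($\nu=0$) along any parameter sequence with $\kappa\to\infty$, $\beta\uparrow1$ and $\alpha L/(1-\beta)\to0$. Then*

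$$
H_{\rm av}^2=(1+o(1))\max\Big\{\frac1{2\mu},\ \frac\alpha{(1-\beta)^2}\Big\}.
$$

*Proof.* See Appendix D. ∎

Table 1 compares these values with the exact $H_\infty$-norm on quadratics, evaluated from [1, Thm. 3.4]. Every admissible $\overline H_\infty$ in (1.1) is at least that norm.

**Table 1.** Normalized squared gains. The least possible value is 1.

| Method | $2\mu H_\infty^2$, quadratics | $2\mu H_{\rm av}^2$, whole class |
|---|---|---|
| GD, $\alpha=2/(L+\mu)$ | $\kappa$ | $1$ |
| NAG, $\alpha=1/L$ | $1$ | $1$ |
| TMM, $\kappa\to\infty$ | $\to4$ | $\to16/11$ |
| HB as in (b), with $(1-\beta)^2=o(\alpha\mu)$ | $\sim\alpha\mu/(1-\beta)^2$ | $\sim2\alpha\mu/(1-\beta)^2$ |

The first row shows that passing through the $H_\infty$-norm can lose a factor $\kappa$. The last row shows that no output rule removes the effect of resonance in general. For NAG, the explicit bound in [1, Cor. A.3] has $2\mu\overline H_\infty^2\to40$ as $\alpha\to0$, while the exact averaged constant is 1.

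## 7. Conclusion

The worst-case gain of an averaged momentum method on smooth strongly convex objectives is determined by its margin, and no other output rule has a smaller gain. This fixes the best constant in tail bounds of the form (1.1).

Three questions remain open. The two sides of (5.1) differ by $1+\log u$ for $u\ge1$. The lower-order constant $C$ in (4.1) is not computed. Finally, for general parameters our lower bound may need a large dimension, so the gain in a fixed small dimension could be smaller.

## Appendix A. Known Facts on Smooth Convex Functions

We use the following standard facts [17, Chs. 5–6]. A function $f$ belongs to $\mathcal C_\mu^L(\mathbb R^d)$ if and only if $f-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth. Every convex $\ell$-smooth $h$ satisfies

$$
h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\frac1{2\ell}\|\nabla h(x')-\nabla h(x)\|^2. \tag{A.1}
$$

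Attach to a point $x$ the triple

$$
q=\nabla h(x),\qquad p=x-q/\ell,\qquad\psi=h(x)-\|q\|^2/(2\ell).
$$

In these variables, (A.1) reads

$$
\psi'\ge\psi+\langle q,p'-p\rangle. \tag{A.2}
$$

Conversely, let $\Psi:\mathbb R^d\to\mathbb R$ be convex. Its Moreau envelope $h(x)=\min_p\{\Psi(p)+\frac\ell2\|x-p\|^2\}$ is convex and $\ell$-smooth, and

$$
q\in\partial\Psi(p)\ \Longrightarrow\ \nabla h(p+q/\ell)=q,\quad h(p+q/\ell)=\Psi(p)+\frac{\|q\|^2}{2\ell}. \tag{A.3}
$$

## Appendix B. Proof of Theorem 4.1

We first treat a single frequency, then periodic runs, and finally arbitrary runs. For $z\in\mathbb T$ and $p,q\in\mathbb C$, put

$$
W_z(p,q)=(D(z)-\mu)p+\frac{D(z)-L}\ell\,q .
$$

With $y=p+q/\ell$, this equals $D(z)y-(\mu y+q)$. It is the error needed to sustain an oscillation with amplitude $y$ and gradient amplitude $\mu y+q$.

**Lemma B.1.** *Let $r>0$ and $M\in\mathbb C\setminus\{0\}$. The following are equivalent:*

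1. *$|W_z(p,q)|^2-2r\operatorname{Re}(q\,\overline{Mp})\ge0$ for all $p,q\in\mathbb C$;*
2. *$|\Pi(z)-r\ell M|\le|\Pi(z)|$;*
3. *$\operatorname{Re}(\Pi(z)/M)\ge r\ell/2$.*

*If the last inequality is strict, the form in item 1 is positive definite.*

*Proof.* The Hermitian form has diagonal entries $|D-\mu|^2$ and $|D-L|^2/\ell^2$. Its off-diagonal entry has modulus $|\Pi/\ell-rM|$. Its determinant is therefore

$$
\frac{|\Pi|^2-|\Pi-r\ell M|^2}{\ell^2}=\frac{2r|M|^2}\ell\Big(\operatorname{Re}\frac\Pi M-\frac{r\ell}2\Big).
$$

All claims follow. ∎

**Lemma B.2.** *Suppose $m>0$. Let $(x_k)_{k\in\mathbb Z}$ be $N$-periodic with mean $\bar x$, and let $(w_k)$ be its errors for some $f\in\mathcal C_\mu^L(\mathbb R^d)$. Then*

$$
f(\bar x)-f_*\le H_{\rm av}^2\,\frac1N\sum_{k=1}^N\|w_k\|^2 .
$$

*Proof.* Translate so that $\bar x=0$. Then $(y_k)$ also has mean zero. Let $\bar g$ be the mean of $\nabla f(y_k)$. Summing (3.1) over a period shows that the errors have mean $-\bar g$.

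Put $h=f-\frac\mu2\|\cdot\|^2-\langle\bar g,\cdot\rangle$, and let $(q_k,p_k,\psi_k)$ be the triple of $y_k$. Both $(q_k)$ and $(p_k)$ have mean zero. Define

$$
s=\frac1N\sum_k\langle q_k,p_k\rangle .
$$

*Step 1: the errors control $s$.* By (A.2), $\langle q_k,p_k-p_{k+j}\rangle\ge\psi_k-\psi_{k+j}$. Summing over a period gives

$$
\sum_k\langle q_k,p_k-p_{k+j}\rangle\ge0\qquad(j\in\mathbb Z). \tag{B.1}
$$

Expand each periodic sequence in the modes $z^k$, where $z^N=1$. In each coordinate, the sequence $w_{k+1}+\bar g$ has coefficient $W_z(\hat p(z),\hat q(z))$.

For $0<r<m$, choose $M\in\mathcal M$ with $\operatorname{Re}(\Pi/M)\ge r\ell/2$ on $\mathbb T$. Lemma B.1, Parseval's identity and (B.1) give

$$
\frac1N\sum_k\|w_k\|^2-\|\bar g\|^2\ge\frac{2r}N\sum_k\Big\langle q_k,\ p_k+\sum_jb_j(p_k-p_{k+j})\Big\rangle\ge2rs. \tag{B.2}
$$

By continuity, the outer inequality also holds for $r=\min\{m,\mu\}$. Fix this $r$, and write $\tau=\tau(r)$ and $\Gamma=\Gamma(r)=H_{\rm av}^2$.

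*Step 2: $s$ and $\bar g$ control the center.* Let $q_\circ=\nabla h(0)$ and $q_*=\nabla h(x_*)$, and let $\bar\psi$ be the mean of $\psi_k$. Average (A.2) over the pairs $(x,x')=(0,y_k)$, and then over the pairs $(y_k,x_*)$. This gives

$$
\bar\psi\ge h(0)+\frac{\|q_\circ\|^2}{2\ell},\qquad h(x_*)-\frac{\|q_*\|^2}{2\ell}\ge\bar\psi-s .
$$

Adding these yields the first inequality below. The second is (A.1).

$$
h(0)-h(x_*)\le s-\frac{\|q_\circ\|^2+\|q_*\|^2}{2\ell},\qquad h(0)-h(x_*)\le-\langle q_\circ,x_*\rangle-\frac{\|q_\circ-q_*\|^2}{2\ell}.
$$

Combine them with weights $1-\tau$ and $\tau$. Since $\|q_\circ\|^2+\|q_*\|^2-2\tau\langle q_\circ,q_*\rangle\ge(1-\tau^2)\|q_\circ\|^2$, we obtain

$$
h(0)-h(x_*)\le(1-\tau)s-\tau\langle q_\circ,x_*\rangle-\frac{1-\tau^2}{2\ell}\|q_\circ\|^2\le(1-\tau)s+\frac{\ell\tau^2\|x_*\|^2}{2(1-\tau^2)} .
$$

By (3.2), $\mu-\ell\tau^2/(1-\tau^2)=1/(2\Gamma)$. Hence

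$$
f(0)-f_*\le(1-\tau)s-\frac{\|x_*\|^2}{4\Gamma}-\langle\bar g,x_*\rangle\le(1-\tau)s+\Gamma\|\bar g\|^2=\Gamma\big(2rs+\|\bar g\|^2\big).
$$

Now apply (B.2). ∎

**Lemma B.3.** *Suppose $m>0$, and write $\xi_k=(x_k-x_*,\,x_{k-1}-x_*)$. There is $C_0>1$, depending only on $(\alpha,\beta,\nu,\mu,L)$, such that every run of (3.1) from any pair $(x_0,x_{-1})$ satisfies*

$$
\sum_{k\ge0}\|\xi_k\|^2\le C_0\Big(\|\xi_0\|^2+\sum_{k\ge1}\|w_k\|^2\Big).
$$

*Proof.* Take $x_*=0$ and $f_*=0$. Consider sequences $x$ on $\mathbb Z$ that vanish for $k\le-2$, and let $w^f(x)$ denote their errors. The error with index $k$ depends only on $x_{k-2},x_{k-1},x_k$, and it determines $x_k$ from the two earlier points.

Suppose first that $x\in\ell_2$. Use the triples of $y_k$ for $h=f-\frac\mu2\|\cdot\|^2$. Comparing with the origin in (A.2) gives $0\le\psi_k\le\langle q_k,p_k\rangle$. So $(\psi_k)$ is summable, and (B.1) holds with the sum over $\mathbb Z$.

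Fix $r=m/2$ and a multiplier with $\operatorname{Re}(\Pi/M)>r\ell/2$ on $\mathbb T$. By compactness, the forms in Lemma B.1 are uniformly positive definite. Parseval's identity, the inequalities just noted, and $|c|\ge1$ then give

$$
\|x\|_{\ell_2}\le C_1\|w^f(x)\|_{\ell_2}, \tag{B.3}
$$

with $C_1$ independent of $f$ and $d$.

It remains to show that $w^f(x)\in\ell_2$ implies $x\in\ell_2$. Put $f_\eta=(1-\eta)\frac\mu2\|\cdot\|^2+\eta f$ for $\eta\in[0,1]$. Call $\eta$ *good* if the implication holds for $f_\eta$. By Assumption 3.2, $\eta=0$ is good.

Let $\eta$ be good, and let $\|\cdot\|_T$ denote the $\ell_2$-norm over indices up to $T$. For any $x$, set its errors after time $T$ to zero and apply (B.3) to the resulting run. This gives $\|x\|_T\le C_1\|w^{f_\eta}(x)\|_T$. Also,

$$
\|w^{f_\eta}(x)-w^{f_{\eta'}}(x)\|_T\le|\eta-\eta'|\,\ell(1+2\nu)\|x\|_T .
$$

If $|\eta-\eta'|\le1/(2C_1\ell(1+2\nu))$, it follows that $\|x\|_T\le2C_1\|w^{f_{\eta'}}(x)\|_T$ for all $T$. Thus $\eta'$ is good. After finitely many such steps, $\eta=1$ is good.

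Finally, extend the given run by zero for $k\le-2$. This adds two errors of size $O(\|\xi_0\|)$, and (B.3) gives the claim. ∎

*Proof of Theorem 4.1.* Take $x_*=0$. Below, $C$ denotes constants depending only on $(\alpha,\beta,\nu,\mu,L)$. Set the errors after $w_K$ to zero, which does not change $\bar x_K$. Put

$$
E=\Big(\sum_{k=1}^K\|w_k\|^2\Big)^{1/2},\qquad Z=E+\|x_0\|,\qquad T_n=\sum_{k\ge n}\|\xi_k\|^2 .
$$

Lemma B.3 gives $T_0\le CZ^2$. Applied from a time $n\ge K$, it gives $T_n\le C_0(T_n-T_{n+1})$. Hence

$$
\|\xi_{K+j}\|\le C\varrho^jZ,\qquad \varrho=(1-1/C_0)^{1/2}<1 .
$$

Choose an integer $1\le J\le C\log(K+1)$ with $\varrho^J\le K^{-1/2}$, and let $N=K+J+1$. Repeat $x_0,\dots,x_{N-1}$ periodically, and let $\tilde x$ be the mean of this sequence. Its errors over one period agree with $w_1,\dots,w_N$ except for the first and the last. Those two change by at most

$$
C(\|x_0\|+\|\xi_N\|)\le C\big(\|x_0\|+Z/\sqrt K\big).
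$$

By Lemma B.2,

$$
\sqrt{f(\tilde x)-f_*}\le\frac{H_{\rm av}}{\sqrt K}\Big(E+C\|x_0\|+\frac{CZ}{\sqrt K}\Big).
$$

Since $\|\bar x_K\|\le CZ/\sqrt K$, we also have

$$
\|\tilde x-\bar x_K\|\le\frac JN\|\bar x_K\|+\frac1N\sum_{k>K}\|x_k\|\le\frac{CZ}K .
$$

The function $\sqrt{f-f_*}$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla f\|^2\le2L(f-f_*)$. Combining the last two displays gives (4.1). ∎

## Appendix C. Proof of Theorem 4.2

We first find an oscillation for which (B.2) is nearly tight.

**Lemma C.1.** *Let $\max\{m,0\}<r<\mu$. There exist $N\ge2$, a matrix $U=\operatorname{diag}(z_1,\dots,z_n)$ with $z_i^N=1$ and $z_i\ne1$, and vectors $p,q\in\mathbb C^n$ such that*

$$
\langle q,U^jp\rangle\le\langle q,p\rangle\quad(j\in\mathbb Z),\qquad\|w\|^2<2r\langle q,p\rangle, \tag{C.1}
$$

*where $w=(W_{z_i}(p_i,q_i))_{i\le n}$.*

*Proof.* Fix $N\ge2$. A *mode* is a triple $(z,p,q)$ with $z^N=1$, $z\ne1$ and $p,q\in\mathbb C$. Assign to it the vector $\Phi\in\mathbb R^N$ with entries

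$$
\Phi_0=2r\operatorname{Re}(q\bar p)-|W_z(p,q)|^2,\qquad\Phi_j=2r\operatorname{Re}\big(q\,\overline{(1-z^j)p}\big)\quad(1\le j<N).
$$

Finite sums of such vectors form a convex cone. If some sum has all entries positive, stacking its modes proves the lemma. Suppose that this fails for every $N$.

By separation, there is a nonzero $b\in[0,\infty)^N$ with $b\cdot\Phi\le0$ for every mode. The mode $(e^{2\pi i/N},1,1)$ has $\Phi_j>0$ for all $j\ge1$. So $b_0>0$, and we normalize $b_0=1$. Put $M_N=1+\sum_{j=1}^{N-1}b_j(1-z^j)$. Lemma B.1 gives

$$
|\Pi(\zeta)-r\ell M_N(\zeta)|\le|\Pi(\zeta)|\qquad\text{whenever }\zeta^N=1. \tag{C.2}
$$

At $\zeta=1$, this holds because $M_N(1)=1$ and $\Pi(1)=\mu L>r\ell$.

We extend (C.2) to the circle using the Fejér kernel

$$
F(z)=\frac1{N^2}\Big|\sum_{k=0}^{N-1}z^k\Big|^2=\frac1N\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)z^k .
$$

For $z\in\mathbb T$ and $0\le j<N$, with sums over $\zeta^N=1$,

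$$
\sum_\zeta F(z\bar\zeta)\zeta^j=\Big(1-\frac jN\Big)z^j+\frac jNz^{j-N},\qquad\sum_\zeta F(z\bar\zeta)|z-\zeta|^2=\frac{|z^N-1|^2}N\le\frac4N .
$$

The first identity shows that the weights $F(z\bar\zeta)$ sum to one. It also shows that $M(z)=\sum_\zeta F(z\bar\zeta)M_N(\zeta)$ belongs to $\mathcal M$.

Since $\Pi$ is Lipschitz on $\mathbb T$, the second identity gives $\sum_\zeta F(z\bar\zeta)|\Pi(z)-\Pi(\zeta)|=O(N^{-1/2})$, uniformly in $z$. Averaging (C.2) with these weights yields

$$
|\Pi(z)-r\ell M(z)|\le|\Pi(z)|+O(N^{-1/2}).
$$

Square this and use $|M|\ge1$. We get $\operatorname{Re}(\Pi/M)\ge r\ell/2-O(N^{-1/2})$ on $\mathbb T$. Letting $N\to\infty$ gives $m\ge r$, a contradiction. ∎

*Proof of Theorem 4.2.* If $m\ge\mu$, use the pair in Remark 4.5 with $\frac\mu2\|x_*\|^2=t$ and $d_0=1$.

Now suppose $m<\mu$. Choose $r\in(\max\{m,0\},\mu)$ with $\Gamma(r)\ge H^2$. Put $\tau=\tau(r)\in(0,1)$ and $\gamma=\mu-L\tau^2>0$. Take $U,p,q,w$ from Lemma C.1, scaled so that $\langle q,p\rangle=\ell\tau$.

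For $d\ge d_0=2n+1$, embed $\mathbb C^n$ in $\mathbb R^d$, and let $\mathbf e$ be a unit vector orthogonal to it. From now on, subscripts denote time: $p_k=U^kp$ and $q_k=U^kq$. Since no $z_i$ equals 1, $\sum_{k=0}^{N-1}q_k=0$.

*The objectives.* Define

$$
\Psi(x)=\max\Big\{\max_{0\le k<N}\langle q_k,x\rangle,\ \ \ell\tau\big(1-\langle\mathbf e,x\rangle\big)\Big\},
$$

and let $h$ be its Moreau envelope. Put

$$
f_+(x)=\frac\mu2\|x\|^2+h(x)-\gamma\langle\mathbf e,x\rangle,\qquad f_-(x)=f_+\big(x-2\langle\mathbf e,x\rangle\mathbf e\big).
$$

Both belong to $\mathcal C_\mu^L(\mathbb R^d)$. We apply (A.3) at three places.

- At $p_k$, (C.1) gives $\Psi(p_k)=\langle q_k,p_k\rangle=\ell\tau$, so $q_k\in\partial\Psi(p_k)$. At $y_k^\circ=p_k+q_k/\ell$ we therefore have $\nabla f_\pm(y_k^\circ)=\mu y_k^\circ+q_k\mp\gamma\mathbf e$.
- At $\tau\mathbf e$, we have $\Psi=\ell\tau(1-\tau)$ and $-\ell\tau\mathbf e\in\partial\Psi$. Hence $h(0)=\ell\tau-\ell\tau^2/2$ and $\nabla f_+(0)=-(\gamma+\ell\tau)\mathbf e$.
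- At $\mathbf e$, all affine pieces vanish. So $\partial\Psi(\mathbf e)$ contains $0$ and $-\ell\tau\mathbf e$, and hence $-\ell\tau^2\mathbf e$. At $x_*=(1-\tau^2)\mathbf e$ we get $h(x_*)=\ell\tau^4/2$ and $\nabla f_+(x_*)=(\mu(1-\tau^2)-\ell\tau^2-\gamma)\mathbf e=0$.

Thus $x_*$ minimizes $f_+$. Substituting these values and using (3.2),

$$
\Delta:=f_+(0)-\min f_+=\ell\tau(1-\tau)+\frac{\gamma(1-\tau^2)}2=\Gamma(r)\big(2r\ell\tau+\gamma^2\big). \tag{C.3}
$$

The gradient $\nabla f_+(0)$ is a negative multiple of $\mathbf e$. By convexity, $f_+(x)-\min f_+\ge\Delta$ whenever $\langle\mathbf e,x\rangle\le0$. The same holds for $f_-$ on the opposite half-space. This is property 3 with $t=\Delta$.

*The run.* Set $x_{-1}=x_0=0$ and $x_k=c(U)^{-1}y_k^\circ$ for $k\ge1$. Let $w^\pm$ be the errors of this sequence for $f_\pm$. Property 1 holds by definition.

The sequence lies in $\mathbf e^\perp$, so $w_k^+$ and $w_k^-$ are mirror images and have equal norms. For $k\ge2$, the query point is $y_k^\circ$ and the observed gradient is $D(U)y_k^\circ$. Therefore $w^\pm_{k+1}=U^kw\pm\gamma\mathbf e$. By (C.1) and (C.3),

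$$
\|w_{k+1}^\pm\|^2\le2r\ell\tau+\gamma^2=\frac\Delta{\Gamma(r)}\le\frac\Delta{H^2}.
$$

This is property 2 with $t=\Delta$.

For general $t$, put $\lambda=\sqrt{t/\Delta}$. Replace $f_\pm$ by $\lambda^2f_\pm(\cdot/\lambda)$, and multiply the iterates and errors by $\lambda$. ∎

**Remark C.2.** For GD with $0<m<\mu$, one real coordinate can replace $\mathbb C^n$. Take $U=-1$, and choose $p,q>0$ with $(\frac2\alpha-\mu)p=(\frac2\alpha-L)q/\ell$. Then $w^2=2m\,pq$, so (C.1) holds for every $r>m$. The construction then lives in $\mathbb R^2$.

## Appendix D. Proof of Proposition 6.3

Since $\tau<\kappa^{-1/2}$, for $m>0$ we have

$$
H_{\rm av}^2=\frac{1+O(\kappa^{-1/2})}{2\min\{m,\mu\}}.
$$

It therefore suffices to estimate $m$. We use $z=e^{i\omega}$, $v=1-\cos\omega$ and $\sin^2\omega=v(2-v)$.

### D.1. Triple momentum

Here $\chi_\mu=(z-\rho)(z-\rho^2)$ and $\chi_L=z(z+\rho)$. Put $\delta=1-\rho^2$, so that $\delta^2=\alpha^2\mu L$. Then

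$$
\frac\Pi{\mu L}=\frac P{\delta^2|c|^2},\qquad P=(\delta+\rho^2v+i\rho^2\sin\omega)(\delta+2i\rho\sin\omega).
$$

As $\kappa\to\infty$, we have $\rho\to1$, $\nu\to\frac12$ and $|c|^2\to1+\frac32v$. We show that $\sup_M\min_{\mathbb T}\operatorname{Re}(\Pi/M)/(\mu L)\to\frac{11}{32}$. This gives $m/\mu\to\frac{11}{16}$, as required.

*Lower bound.* Take $M=1+\frac8{11\delta}(1-z^{-1})$. Expanding gives $\operatorname{Re}(P\overline M)=\delta^2+vA(v)$, where

$$
A(v)=\delta\rho^2-2\rho^3(2-v)+\tfrac8{11}\big(1+4\rho+\rho^2-2\rho v\big)\ \longrightarrow\ \tfrac4{11}\big(1+\tfrac32v\big).
$$

Likewise, $\delta^2|c|^2|M|^2=\delta^2+vB(v)$, with $B(v)\to\frac{128}{121}(1+\frac32v)$. Both limits are uniform on $[0,2]$. Hence

$$
\frac{\operatorname{Re}(\Pi/M)}{\mu L}=\frac{\delta^2+vA(v)}{\delta^2+vB(v)}\ge\min\Big\{1,\frac{A(v)}{B(v)}\Big\}\ge\frac{11}{32}-o(1).
$$

*Upper bound.* Let $M\in\mathcal M$ be arbitrary, and write $M(i)=X+iY$. An odd $j$ contributes $b_j$ to $X$, $\pm b_j$ to $Y$, and $2b_j$ to $M(-1)$. An even $j$ can only increase $X$. Therefore $X\ge1+|Y|$ and $M(-1)\ge2|Y|$.

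Put $a=2\rho^3-\delta$, which tends to 2. Direct evaluation gives

$$
\operatorname{Re}P(i)=-a,\qquad\operatorname{Re}P(i)+\operatorname{Im}P(i)=\delta(1+\rho)^2\le4\delta,\qquad P(-1)=\delta(1+\rho^2)\le2\delta .
$$

Take $\kappa$ large. If $Y\le0$, then $\operatorname{Re}(\Pi/M)<0$ at $z=i$. Otherwise put $\eta=\delta Y>0$. Then $\operatorname{Re}(P\overline M)(i)\le4\eta-a$ and $|M(i)|^2\ge2Y^2$, so

$$
\frac{\operatorname{Re}(\Pi/M)(i)}{\mu L}\le\frac{(4\eta-a)_+}{2\eta^2|c(i)|^2},\qquad\frac{(\Pi/M)(-1)}{\mu L}\le\frac1{\eta\,|c(-1)|^2}.
$$

The first bound is nondecreasing for $\eta\le a/2$, and $a/2>\frac8{11}$. The second is decreasing. Use the first when $\eta\le\frac8{11}$ and the second otherwise. Since $|c(i)|^2\to\frac52$ and $|c(-1)|^2\to4$, both bounds tend to $\frac{11}{32}$ at $\eta=\frac8{11}$. ∎

### D.2. Heavy-ball

Along the given sequence $\alpha L\to0$, so Assumption 3.2 eventually holds. Write $D=\lambda-i\zeta$, with $\lambda=(1+\beta)v/\alpha$ and $\zeta=(1-\beta)\sin\omega/\alpha$. Then

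$$
\Pi=(\lambda-\mu)(\lambda-L)+\zeta^2+i\ell\zeta .
$$

*Upper bound on $m$.* Choose $z$ with $\lambda=\sqrt{\mu L}$, and put $q=\lambda-\mu$ and $p=(L-\lambda)/\ell$. Then

$$
W_z(p,q)=-i\zeta,\qquad pq=\lambda\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\zeta^2\le\frac{2(1-\beta)^2\lambda}{(1+\beta)\alpha}.
$$

For $0<r<m$, Lemma B.1 and $\operatorname{Re}M\ge1$ give $2r\,pq\le\zeta^2$. Hence $m\le(1+o(1))(1-\beta)^2/(2\alpha)$.

*Lower bound on $m$.* Take $M=1+b(1-z^{-1})$ with $b=2/(1-\beta)$. Then

$$
\operatorname{Re}(\Pi\overline M)=(1+bv)\operatorname{Re}\Pi+\frac{2\ell(2-v)}{1+\beta}\lambda,\qquad|M|^2=1+(1+o(1))\frac{4\alpha\lambda}{(1-\beta)^2}.
$$

If $\lambda\le2L$, then $v$ and $bv$ tend to zero uniformly, and $\operatorname{Re}\Pi\ge\mu L-(L+\mu)\lambda$. If $\lambda\ge2L$, then $\operatorname{Re}\Pi\ge\mu L+\ell\lambda$. In both cases,

$$
\operatorname{Re}(\Pi\overline M)\ge\mu L+(1-o(1))L\lambda .
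$$

Dividing by $|M|^2$ gives

$$
m\ge(1-o(1))\min\Big\{2\mu,\ \frac{(1-\beta)^2}{2\alpha}\Big\}.
$$

The two bounds show that $\min\{m,\mu\}\sim\min\{\mu,(1-\beta)^2/(2\alpha)\}$, which proves (b). ∎
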